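\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{assmp}{Assumption}
\newtheorem{pro}{Problem}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{Example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Acl}{A_{\mathrm{cl}}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{The Minimal Controller Order of Continuous and LMI-Based Data-Driven Output Feedback Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Output feedback controllers computed from data by linear matrix inequalities (LMIs) have many more states than model-based ones. This paper determines how many of these states are necessary. We consider stabilizable and observable discrete-time systems with $m$ inputs, $p$ outputs, order $n$ and observability index at most $\ell\le n$, and exact data satisfying a rank condition. Each such system can be stabilized by a linear time-invariant controller of order $\ell-1$. Suppose that there are at least $p+1$ sufficiently long experiments, and that $n$ is even or $\ell$ is odd. We show that the matrices of a stabilizing controller can be chosen continuously in the data if and only if its order is at least $(\ell-1)\min(m,p)$, or $\ell\min(m,p)$ without feedthrough. The same threshold holds for strict LMI designs, and for arbitrary designs that tolerate being rerun online on slightly perturbed data. If $n=p\ell$ and $m\ge p$, it follows that no continuous design improves on the order $n-p$ of the reduced-order observer, even when the model is known. Finally, for $\ell=n$ and $m,p\ge2$, at least half of the threshold remains necessary for controllable systems and any fixed experiment from rest.
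\end{abstract}

\section{Introduction}
Data-driven control computes a control law from measured trajectories. Starting from the fundamental lemma \cite{Willems}, the papers \cite{Persis,Waarde} reduced stabilization by state feedback to an LMI whose coefficients are the data. The result is a static gain, exactly as in model-based design.

The situation changes when only inputs and outputs are measured. The missing state is then replaced by a stack of past measurements \cite{Persis,Behavioral} or by the state of a bank of filters \cite{Rizvi,Bosso}, and this substitute becomes the state of the controller. Recently, Lin and Huang \cite{Lin} used such a filter to convert output feedback design into state feedback design for an ancillary system with a known input matrix. For a system of order $n$ with $m$ inputs and $p$ outputs, their controller has order $n(m+p)$. The redundancy of the substitute state has been studied in \cite{Alsalti,Chen1}, and \cite{Chen2} lowers its dimension to $n(m+1)$ in continuous time by means of a randomly chosen filter. All of these orders are far above the classical one. By the theorem of Brasch and Pearson \cite{Brasch}, a known system with observability index $\ell\le n$ can be stabilized with $\ell-1$ states. It is natural to ask whether a better LMI could close this gap.

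Several obstructions are known for related problems. Multivariable systems have no continuous canonical form \cite{Hazewinkel}, and the consequences for identification were examined in \cite{Delchamps}. This does not bound the order of a stabilizing controller, which need not contain a copy of the system. If the matrices of the system are given, controllers of order $n$ can be chosen continuously \cite{Sontag}. Obstructions to convexification that arise from the shape of the set of stabilizing controllers are studied in \cite{When}, and static output feedback is NP-hard \cite{Lofberg,Ahmadi}. Hardness does not explain the gap either, because a controller of order $\ell-1$ always exists and is found by linear algebra. To our knowledge, the growth of the order with the number of inputs and outputs has not been shown to be necessary.

This paper shows that it is necessary and finds its exact size. Our contributions are the following.
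\begin{itemize}
\item[1)] For stabilizable and observable systems and exact data, the least order of a continuous design is $(\ell-1)\min(m,p)$, or $\ell\min(m,p)$ without feedthrough (Theorem~\ref{thm:main}). The same holds for strict LMI designs and for possibly discontinuous designs that can be updated online. The lower bound assumes $p+1$ or more sufficiently long experiments, and that $n$ is even or $\ell$ is odd. The latter condition covers the two usual settings $n=\ell$ and $n=p\ell$.
\item[2)] The obstruction persists when the model is known. For stabilizable systems with $n=p\ell$ and $m\ge p$, the order $n-p$ of the reduced-order observer \cite{Luenberger} is optimal among continuous and strict LMI designs (Theorem~\ref{thm:model}), although order $n/p-1$ suffices for each single system.
\item[3)] For controllable and observable systems of order $n$ with $m,p\ge2$, and any fixed experiment from rest, these designs need at least $\lfloor n/2\rfloor\min(m,p)$ states (Theorem~\ref{thm:min}). For persistently exciting inputs, this is sharp within a factor of two.
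\end{itemize}

Section~\ref{sec:pre} fixes the setting and states the problems. Section~\ref{sec:up} constructs a design of the optimal order. Sections~\ref{sec:low} and~\ref{sec:min} prove the lower bounds for stabilizable and for controllable systems. Section~\ref{sec:con} lists what remains open.

\textbf{Notation.} $\col(\cdot)$ stacks its arguments. $M^*$ is the conjugate transpose and $M^\dagger$ the Moore--Penrose inverse of $M$. The vector $e_i$ is the $i$th unit vector, $|\cdot|$ is the Euclidean norm, and $S^d$ is the unit sphere in $\R^{d+1}$. A matrix is stable if its eigenvalues lie in the open unit disk. Throughout, $r=\min(m,p)$, and $\R^r$ is embedded in $\R^m$ and $\R^p$ by appending zeros.

\section{Preliminaries and Problem Formulation}\label{sec:pre}
\subsection{Input and Output Data}
Consider the system
\begin{equation}\label{sys}
x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t),
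\end{equation}
with $x\in\R^n$, $u\in\R^m$ and $y\in\R^p$. For $1\le\ell\le n\le p\ell$, let $\Sigma_{n,\ell}$ be the set of such systems for which $(A,B)$ is stabilizable and
\[
\rank\col(C,CA,\dots,CA^{\ell-1})=n.
\]
The choice $\ell=n$ gives all stabilizable and observable systems of order $n$, which is the class considered in \cite{Lin}.

The data $\D$ consist of $k$ trajectories $(u^i(t),y^i(t))$, $0\le t<T_i$, $i=1,\dots,k$. The numbers $k$ and $T_i$ are fixed, so $\D$ is a point of a Euclidean space. A system \emph{generates} $\D$ if it produces these trajectories from some initial states. Put $w=\col(y,u)$ and
\[
\chi(t)=\col(w(t-\ell),\dots,w(t-1)).
\]
Let $X_-$ and $Y_-$ be the matrices with columns $\chi^i(t)$ and $y^i(t)$, respectively, for $\ell\le t<T_i$ and $i=1,\dots,k$.

For a system in $\Sigma_{n,\ell}$, the vector $\chi(t)$ is an injective linear function of
\begin{equation}\label{window}
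\col(x(t-\ell),u(t-\ell),\dots,u(t-1)).
\end{equation}
Its possible values thus form a subspace $\mathcal V$ of dimension $n+m\ell$. The columns of $X_-$ span $\mathcal V$ if and only if
\begin{equation}\label{rank}
\rank X_-=n+m\ell .
\end{equation}
This is full row rank only when $n=p\ell$; see also \cite{Alsalti,Chen1}. We write $\DD_{n,\ell}$ for the set of data that satisfy \eqref{rank} and are generated by a system in $\Sigma_{n,\ell}$.

\subsection{Zeros of Sections \cite{Milnor,Hatcher}}
Two lemmas, both proved in the Appendix, use the following standard facts. Cohomology has coefficients in $\mathbb Z_2$, and base spaces are closed manifolds. For a real vector bundle $V$ of rank $d$, let $w_i(V)$ be its Stiefel--Whitney classes and put $e(V)=w_d(V)$.
\begin{itemize}
\item[F1.] If $e(V)\ne0$, every continuous section of $V$ has a zero. If $d$ is the dimension of a connected base, $e(V)$ counts the zeros of a transversal section modulo two.
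\item[F2.] $e(V\oplus V')=e(V)e(V')$. For a line bundle $L$, $e(L\otimes V)=\sum_i w_1(L)^iw_{d-i}(V)$.
\item[F3.] The cohomology of $\RP^d$ is $\mathbb Z_2[\theta]/(\theta^{d+1})$, where $\theta$ is the class of the tautological line bundle. The cohomology of a product is the tensor product of those of the factors.
\item[F4.] Pulling back to the bundle of lines of a real or complex vector bundle $V$ is injective in cohomology. In the real case, its tautological line bundle $L$ satisfies $e(L\otimes V)=0$.
\end{itemize}

\subsection{Problem Formulation}
A controller $\K=(F,G,H,J)$ of order $q$ is
\begin{equation}\label{ctrl}
\xi(t+1)=F\xi(t)+Gy(t),\quad u(t)=H\xi(t)+Jy(t),
\end{equation}
with $\xi\in\R^q$. It stabilizes \eqref{sys} if
\[
\Acl=\begin{bmatrix}A+BJC&BH\\GC&F\end{bmatrix}
\]
is stable. To treat controllers with and without feedthrough together, we set
\begin{equation}\label{nu}
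\nu=\begin{cases}\ell&\text{if $J=0$ is required, as in \cite{Lin}},\\ \ell-1&\text{if $J$ is free}.\end{cases}
\end{equation}

Let $\Sigma$ be a class of systems and $\DD$ a set of data. Unless stated otherwise, these are $\Sigma_{n,\ell}$ and $\DD_{n,\ell}$. A controller is \emph{valid} for $\D$ if it stabilizes every system in $\Sigma$ that generates $\D$. A \emph{design of order $q$} assigns to every $\D\in\DD$ a valid controller $\K(\D)$ of order $q$. We consider three kinds of designs.

\emph{Continuous designs.} The matrices $F,G,H,J$ are continuous functions on $\DD$.

\emph{LMI designs.} For every $\D\in\DD$, the constraints
\begin{equation}\label{lmi}
\mathcal L(\D,v)\succ0,\qquad E(\D)v=b(\D)
\end{equation}
have a solution $v$. Here $\mathcal L$ is affine in $v$, all coefficients are continuous in $\D$, and $E(\D)$ has constant rank. A formula $\kappa(\D,v)$, continuous on the set of feasible pairs, turns every solution into a valid controller of order $q$. The size of the LMI is not restricted.

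\emph{Update-robust designs.} No regularity of $\K(\cdot)$ is assumed. Call $\mathcal N\subseteq\DD$ \emph{safe} if the following holds for every system in $\Sigma$ that generates a point of $\mathcal N$, and every sequence $\D_0,\D_1,\dots$ in $\mathcal N$: when \eqref{ctrl} uses the matrices $\K(\D_t)$ at time $t$, all solutions $(x,\xi)$ tend to zero. The design is update-robust if every point of $\DD$ has a safe neighborhood.

\begin{rem}
The stabilization programs in \cite{Persis,Waarde,Lin} have the form \eqref{lmi}. Their equality constraint makes a matrix symmetric, and their gain is recovered by inverting that positive definite matrix. Update-robustness is what one needs in order to recompute the controller online, keeping its state, from data subject to arbitrarily small errors.
\end{rem}

\begin{pro}\label{p1}
Find the least order of a design of each of the three kinds on $\DD_{n,\ell}$.
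\end{pro}
\begin{pro}\label{p2}
Decide whether a much smaller order is possible if the system is controllable and the experiment is fixed in advance.
\end{pro}

\section{A Design of Order $\nu\min(m,p)$}\label{sec:up}
We first reduce the three kinds of designs to one.

\begin{lem}\label{lem:sel}
For any $\Sigma$ and $\DD$, if there is an LMI design or an update-robust design of order $q$, then there is a continuous design of order $q$. The property $J=0$ is preserved. In the LMI case, the continuous design is $\kappa(\D,v(\D))$ for a continuous solution $v(\D)$ of \eqref{lmi}.
\end{lem}
\begin{proof}
The proof is given in Appendix~\ref{app:sel}.
\end{proof}

For $\D\in\DD_{n,\ell}$, define
\[
\Theta=Y_-X_-^\dagger=[\Theta_\ell\ \cdots\ \Theta_1],\qquad \Theta_j=[A_j\ \ B_j],
\]
with $A_j\in\R^{p\times p}$ and $B_j\in\R^{p\times m}$. As $X_-$ has constant rank, $\Theta$ is continuous in $\D$. Let $(\hat A,\hat B,\hat C)$ be the following ancillary system of order $p\ell$, where $j=1,\dots,\ell$ and $\hat x_{\ell+1}=0$:
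\begin{equation}\label{anc}
\hat x_j(t+1)=\hat x_{j+1}(t)+A_j\hat x_1(t)+B_ju(t),\quad y=\hat x_1 .
\end{equation}
Every trajectory of \eqref{anc} satisfies, for $t\ge\ell$,
\begin{equation}\label{xhat}
\hat x_j(t)=\sum_{i=1}^{\ell-j+1}\Theta_{i+j-1}w(t-i).
\end{equation}

\begin{lem}\label{lem:anc}
Let a system in $\Sigma_{n,\ell}$ generate $\D\in\DD_{n,\ell}$.
\begin{itemize}
\item[1.] Along every trajectory of this system, the vector $\hat x$ defined by \eqref{xhat} satisfies \eqref{anc} for $t\ge\ell$. Every controller that stabilizes \eqref{anc} is valid for $\D$.
\item[2.] $(\hat A,\hat B,\hat C)\in\Sigma_{p\ell,\ell}$.
\end{itemize}
\end{lem}
\begin{proof}
Part 1: Since $\chi(t)$ determines \eqref{window}, we have $y(t)=\Theta^0\chi(t)$ for some matrix $\Theta^0$. By \eqref{rank}, $\Theta=\Theta^0X_-X_-^\dagger$ agrees with $\Theta^0$ on $\mathcal V$. Hence $\hat x_1(t)=\Theta\chi(t)=y(t)$, and \eqref{anc} follows from \eqref{xhat}. If a controller stabilizes \eqref{anc} and is connected to the system, then $(\hat x,\xi)\to0$. Thus $w\to0$, and $x\to0$ by observability.

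Part 2: The matrix $\col(\hat C,\dots,\hat C\hat A^{\ell-1})$ is block triangular with identity diagonal blocks. Suppose that $\eta\hat A=\lambda\eta$ and $\eta\hat B=0$, with $|\lambda|\ge1$ and $\eta=[\eta_1\ \cdots\ \eta_\ell]\neq0$. Then $\eta_j=\lambda^{\ell-j}\eta_\ell$, and the nonzero row polynomial
\[
\rho(z)=\eta_\ell\Big(z^\ell[I_p\ \ 0]-\sum_{j=1}^\ell z^{\ell-j}\Theta_j\Big)
\]
vanishes at $\lambda$. Write $\rho=(z-\lambda)\psi$ with $\psi=\sum_{i<\ell}\psi_iz^i$, and put $\Psi=[\psi_0\ \cdots\ \psi_{\ell-1}]$.

By Part 1, $\Psi\chi(t+1)=\lambda\Psi\chi(t)$ along every trajectory of the system. By stabilizability, every element of $\mathcal V$ can be continued to a trajectory that tends to zero. Therefore $\Psi X_-=0$, and so $\Theta\Psi^*=0$. The coefficients of $\rho$ of degree less than $\ell$ are the blocks of $-\eta_\ell\Theta$. Hence $\langle\rho,\psi\rangle=0$ in the Euclidean inner product of coefficient sequences, which gives
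\[
|\lambda|\,\|\psi\|^2=|\langle z\psi,\psi\rangle|<\|\psi\|^2 .
\]
The inequality is strict because $z\psi$ and $\psi$ have equal norms and are not proportional. This contradicts $|\lambda|\ge1$.
\end{proof}

By Lemma~\ref{lem:anc}, the LMI
\begin{equation}\label{ourlmi}
\begin{bmatrix}P&\hat AP+\hat BT\\(\hat AP+\hat BT)^T&P\end{bmatrix}\succ0
\end{equation}
in $P=P^T$ and $T$ is feasible. For every solution, $K=TP^{-1}=[K_1\ \cdots\ K_\ell]$ makes $\hat A+\hat BK$ stable. Put $J=(\ell-\nu)K_1$. We implement this gain in two ways. The first has order $\nu p$:
\begin{equation}\label{c1}
\begin{aligned}
\xi_j(t+1)&=\xi_{j+1}(t)+\Theta_jw(t),\quad \ell-\nu<j\le\ell,\\
u(t)&=Jy(t)+\textstyle\sum_{j>\ell-\nu}K_j\xi_j(t),
\end{aligned}
\end{equation}
where $\xi_{\ell+1}=0$. The second has order $\nu m$:
\begin{equation}\label{c2}
\begin{aligned}
\xi_i(t+1)&=\xi_{i+1}(t)+\Gamma_iw(t),\quad 1\le i\le\nu,\\
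u(t)&=Jy(t)+\xi_1(t),
\end{aligned}
\end{equation}
where $\xi_{\nu+1}=0$ and $\Gamma_i=\sum_{j=\ell-\nu+1}^{\ell-i+1}K_j\Theta_{i+j-1}$. Substituting $u(t)$ into $w(t)$ puts both in the form \eqref{ctrl}.

\begin{thm}\label{thm:up}
For every $q\ge\nu r$, there is an LMI design of order $q$ on $\DD_{n,\ell}$. There is also a design of order $q$ that is both continuous and update-robust.
\end{thm}
\begin{proof}
Connect \eqref{c1} or \eqref{c2} to \eqref{anc}. For $t\ge\ell$, the state $\xi(t)$ is a fixed linear function of $\chi(t)$, and \eqref{xhat} gives $u(t)=K\hat x(t)$. Hence the loop is stable, and the controller is valid by Lemma~\ref{lem:anc}. Take the smaller of the two controllers and add $q-\nu r$ decoupled states with zero dynamics. This is an LMI design, and Lemma~\ref{lem:sel} makes it continuous.

Let $M(\D',\D'')$ be the closed-loop matrix of the ancillary system of $\D'$ with the controller $\K(\D'')$. It is continuous, and $M(\D,\D)$ is stable. So there are an induced norm and a constant $c<1$ such that $\|M(\D',\D'')\|\le c$ for all $\D',\D''$ in a neighborhood $\mathcal N$ of $\D$. If the system generates $\D'\in\mathcal N$ and $\D_t\in\mathcal N$, then $(\hat x,\xi)$ evolves by the matrices $M(\D',\D_t)$ for $t\ge\ell$. As in Lemma~\ref{lem:anc}, $(x,\xi)\to0$, once $\mathcal N$ is small enough for $\K$ to be bounded on it. Thus $\mathcal N$ is safe.
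\end{proof}

\begin{rem}
Theorem~\ref{thm:up} is assembled from familiar parts. Controllers \eqref{c1} and \eqref{c2} are observer canonical forms, and Part 2 of Lemma~\ref{lem:anc} adapts the stability property of minimum-norm predictors \cite{Kumaresan}. The new assertion of this paper is that the order cannot be lowered.
\end{rem}

\begin{rem}
The linear-quadratic objective of \cite{Lin} costs no further states. Let $K$ be the optimal gain of \eqref{anc} for the cost $\sum_t(y^TQy+u^TRu)$ with $Q,R\succ0$. This gain is continuous in $\D$. From any time $t\ge\ell$, systems \eqref{sys} and \eqref{anc} respond identically to all future inputs. Hence, for $t\ge\ell$, the input $K\hat x(t)$ is the optimal state feedback of \eqref{sys}.
\end{rem}

\section{The Minimal Order for Stabilizable Systems}\label{sec:low}
The source of the obstruction is visible in first-order systems.

\begin{Example}
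Let $m=p$, $J=0$ and $(A,B,C)=(2,s^T,s)$ with $s\in S^{p-1}$. The responses from rest are the same for $s$ and $-s$, so a design gives both the same matrix $G$. For a continuous design, $s\mapsto Gs\in\R^q$ is therefore continuous and odd. If $q<p$, it has a zero by the Borsuk--Ulam theorem. At that zero, $\Acl$ is block triangular and has the eigenvalue $2$.
\end{Example}

To gain the factor $\nu$, we need a much larger family of systems in which $q$ odd equations still force instability. We use the following assumptions.

\begin{assmp}\label{a1}
$k\ge p+1$, and $T_i\ge n+m\ell$ for all $i$.
\end{assmp}
\begin{assmp}\label{a2}
$n$ is even or $\ell$ is odd.
\end{assmp}

Assumption~\ref{a2} holds whenever $\ell$ divides $n$. There is nothing to prove for $\nu=0$, so let $\nu\ge1$.

\subsection{A Condition for Instability}
\begin{lem}\label{lem:cert}
Let $f(z)=\sum_if_iz^i\in\R^p[z]$ and $h\in\R^m[z]$ be nonzero, with $\deg f+\deg h\le\nu-1$. Let $a$ be a real monic polynomial of degree $\ell$ whose roots have sum at least $\ell$. Suppose that \eqref{sys} has the transfer matrix $fh^T/a$ and that $a$ divides $\det(zI-A)$. If
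\begin{equation}\label{cert}
\textstyle\sum_iF^iGf_i=0,
\end{equation}
then \eqref{ctrl} does not stabilize \eqref{sys}.
\end{lem}
\begin{proof}
By \eqref{cert},
\[
(zI-F)^{-1}Gf(z)=\sum_i(zI-F)^{-1}(z^iI-F^i)Gf_i ,
\]
which is a polynomial of degree less than $\deg f$. Hence $\phi=h^T(J+H(zI-F)^{-1}G)f$ is a polynomial, and $\deg\phi\le\ell-2$ in both cases of \eqref{nu}. The transfer matrix has rank one, so
\[
\det(zI-\Acl)=\det(zI-F)\,\frac{\det(zI-A)}{a(z)}\,\big(a(z)-\phi(z)\big).
\]
All three factors are polynomials. The $\ell$ roots of $a-\phi$ have the same sum as those of $a$. One of them therefore has real part at least one.
\end{proof}

\subsection{A Family of Systems}
The choice $h=f$ would allow only degrees up to $(\nu-1)/2$. The next lemma doubles the number of parameters by letting $f$ and $h$ trade degrees. The idea is that of the Alexander--Whitney approximation of the diagonal in topology.

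\begin{lem}\label{lem:split}
There are continuous odd maps $s\mapsto f_s$ and $s\mapsto h_s$ from $S^{\nu r-1}$ to $\R^r[z]\setminus\{0\}$ such that $\deg f_s+\deg h_s\le\nu-1$.
\end{lem}
\begin{proof}
Write $s=\col(s_0,\dots,s_{\nu-1})$ with $s_i\in\R^r$, and set
\begin{align*}
\alpha_i&=\max\Big(0,\tfrac12-\sum_{j<i}|s_j|^2\Big),& f_s&=\sum_i\alpha_is_iz^i,\\
\beta_i&=\max\Big(0,\tfrac12-\sum_{j>i}|s_j|^2\Big),& h_s&=\sum_i\beta_is_iz^{\nu-1-i}.
\end{align*}
These maps are continuous and odd. The first nonzero block of $s$ has $\alpha_i=1/2$ and the last has $\beta_i=1/2$, so $f_s,h_s\ne0$. If $i>i'$, then $\sum_{j<i}|s_j|^2+\sum_{j>i'}|s_j|^2\ge1$, so $\alpha_i\beta_{i'}=0$. Hence $\deg f_s+\deg h_s=i+\nu-1-i'$ for some $i\le i'$.
\end{proof}

A fixed unstable denominator is not usable, since $f_s$ or $h_s$ would cancel one of its roots for some $s$. We let each pole move into the unit disk before it can be cancelled. For $j=1,\dots,\ell$, put $\bar j=\ell+1-j$ and
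\[
\omega_j=\sqrt{-1}\,\big(j-\tfrac{\ell+1}2\big),\qquad g_j(s)=|f_s(\omega_j)|\,|h_s(\omega_j)| .
\]
Since $\deg f_s+\deg h_s<\ell$, the numbers $g_j(s)$ are not all zero. Thus $\gamma=\ell^{-1}\min_s\sum_jg_j(s)$ is positive.

By Assumption~\ref{a2}, there are integers $n_j=n_{\bar j}\in\{1,\dots,p\}$ with sum $n$. For $\delta,\varepsilon>0$ and $1\le d\le n_j$, define
\begin{equation}\label{poles}
\begin{aligned}
\mu_{j1}&=\omega_j+\delta(g_j(s)-\gamma),\\
\mu_{jd}&=\omega_j-\delta\gamma\quad(d\ge2),\qquad \lambda_{jd}=1+\varepsilon\mu_{jd}.
\end{aligned}
\end{equation}
These numbers are even in $s$, and $\sum_j\lambda_{j1}\ge\ell$. The real polynomial $a_s(\sigma)=\prod_j(\sigma-\mu_{j1})$ has simple roots.

For $j\le\bar j$, let $\mathcal F_j$ be the manifold of $n_j$-tuples $(\Lambda_{jd})_d$ of mutually orthogonal lines. The lines are taken in $\mathbb C^p$ if $j<\bar j$, and in $\R^p$ if $j=\bar j$. Let $\Lambda_{\bar jd}$ be the conjugate of $\Lambda_{jd}$. Put $\mathcal F=\prod_{j\le\bar j}\mathcal F_j$ and
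\[
Z=\{(s,\Lambda)\in S^{\nu r-1}\times\mathcal F:\ f_s(\mu_{j1})\in\Lambda_{j1}\text{ for all }j\}.
\]
This set is compact and invariant under $s\mapsto-s$.

Given $(s,\Lambda)\in Z$, choose unit vectors $c_{jd}\in\Lambda_{jd}$ with $c_{\bar jd}=\overline{c_{jd}}$. Let $A=\operatorname{diag}(\lambda_{jd})$, let $C$ have the columns $c_{jd}$, and let $B$ have the rows
\begin{equation}\label{rows}
b_{j1}=\varepsilon\,\frac{c_{j1}^*f_s(\mu_{j1})\,h_s(\mu_{j1})^T}{a_s'(\mu_{j1})},\qquad b_{jd}=0\quad(d\ge2).
\end{equation}
On the subspace $x_{\bar jd}=\overline{x_{jd}}$, this is a real system of order $n$. We call it $\mathcal P(s,\Lambda)$. Up to similarity, it does not depend on the choice of the unit vectors. By partial fractions, its transfer matrix is
\begin{equation}\label{tf}
f_s(\sigma)h_s(\sigma)^T/a_s(\sigma),\qquad \sigma=(z-1)/\varepsilon .
\end{equation}

\begin{lem}\label{lem:fam}
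Under Assumptions~\ref{a1} and~\ref{a2}, $\delta$ and $\varepsilon$ can be chosen so that $\mathcal P(s,\Lambda)\in\Sigma_{n,\ell}$ on all of $Z$. Moreover, $\mathcal P(s,\Lambda)$ generates data $\D(s,\Lambda)\in\DD_{n,\ell}$ that are continuous on $Z$ and even in $s$.
\end{lem}
\begin{proof}
\emph{Observability index.} Replacing $A$ by $(A-I)/\varepsilon$ does not change the rank of $\col(C,\dots,CA^{\ell-1})$. The columns then become $\col(1,\mu_{jd},\dots,\mu_{jd}^{\ell-1})\otimes c_{jd}$. They are independent for $\delta=0$, because the $\ell$ points $\omega_j$ are distinct and the vectors $c_{jd}$ are orthonormal for each $j$. By compactness, they remain independent for all small $\delta$, uniformly on $S^{\nu r-1}\times\mathcal F$.

\emph{Stabilizability.} By uniform continuity, we can fix such a $\delta>0$ for which $g_j(s)\ge\gamma/2$ implies $f_s(\mu_{j1})\ne0$ and $h_s(\mu_{j1})\ne0$. Next fix $\varepsilon>0$ such that $|1+\varepsilon\mu|<1$ for all $\mu$ in the segments $\omega_j+[-\delta\gamma,-\delta\gamma/2]$. This is possible because the segments are compact subsets of the open left half-plane. An eigenvalue of modulus at least one must now be some $\lambda_{j1}$ with $g_j(s)\ge\gamma/2$. It is simple, since every other eigenvalue is stable or has a different imaginary part. Its row $b_{j1}$ is nonzero by \eqref{rows} and the definition of $Z$. The Hautus test gives stabilizability.

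\emph{Data.} For $i=1,\dots,p$, let experiment $i$ have zero input and the initial state $C^*e_i$. Its output is
\[
y^i(t)=\textstyle\sum_{j,d}\lambda_{jd}^t\,c_{jd}c_{jd}^*e_i .
\]
Let experiment $p+1$ start from rest, with $u(i\ell-1)=e_i$ for $i=1,\dots,m$ and $u(t)=0$ otherwise. Its output is determined by \eqref{tf}. Let any further experiments be zero. These data depend only on $(s,\Lambda)$, are continuous, and are even in $s$.

Modes with equal eigenvalues have the same index $j$, so their rows $c_{jd}^*$ are independent. Hence $(A,C^*)$ is controllable. The vectors \eqref{window} from the first $p$ experiments, for $\ell\le t<\ell+n$, therefore span $\R^n\times\{0\}$. In experiment $p+1$, the input parts of \eqref{window} for $\ell\le t<\ell+m\ell$ are the unit vectors of $\R^{m\ell}$. All these times are recorded by Assumption~\ref{a1}, so \eqref{rank} holds.
\end{proof}

The set $Z$ has the same Borsuk--Ulam property as the sphere over which it lies.

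\begin{lem}\label{lem:bu}
Let $q<\nu r$. Every continuous map $v:Z\to\R^q$ with $v(-s,\Lambda)=-v(s,\Lambda)$ has a zero.
\end{lem}
\begin{proof}
The proof is given in Appendix~\ref{app:bu}.
\end{proof}

\subsection{Solution of Problem~\ref{p1}}
\begin{thm}\label{thm:main}
Under Assumptions~\ref{a1} and~\ref{a2}, the following statements about designs on $\DD_{n,\ell}$ are equivalent.
\begin{itemize}
\item[1.] There is a continuous design of order $q$.
\item[2.] There is an LMI design of order $q$.
\item[3.] There is an update-robust design of order $q$.
\item[4.] $q\ge\nu\min(m,p)$.
\end{itemize}
\end{thm}
\begin{proof}
By Theorem~\ref{thm:up} and Lemma~\ref{lem:sel}, it remains to show that statement 1 implies statement 4. Write $f_s((z-1)/\varepsilon)=\sum_i\tilde f_i(s)z^i$. The coefficients $\tilde f_i(s)$ are continuous and odd. Let $(F,G,H,J)=\K(\D(s,\Lambda))$ and
\begin{equation}\label{v}
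v(s,\Lambda)=\textstyle\sum_iF^iG\tilde f_i(s)\in\R^q .
\end{equation}
By Lemma~\ref{lem:fam}, $F$ and $G$ are continuous and even in $s$. Hence $v$ is continuous and odd.

By \eqref{poles} and \eqref{tf}, Lemma~\ref{lem:cert} applies to $\mathcal P(s,\Lambda)$ with
\[
f=f_s(\sigma),\quad h=\varepsilon^\ell h_s(\sigma),\quad a=\textstyle\prod_j(z-\lambda_{j1}).
\]
The controller stabilizes $\mathcal P(s,\Lambda)$, so $v$ has no zero. Lemma~\ref{lem:bu} gives $q\ge\nu r$.
\end{proof}

\begin{rem}
The proof uses one compact set of data, which does not depend on the design. So the lower bound also applies to a method for noisy data, provided that it is of one of the three kinds on this set. Richer excitation does not help, since experiment $p+1$ may use any fixed input whose recorded windows of length $\ell$ span $\R^{m\ell}$. If only the bound $\ell$ is known, a design must in particular handle $n=\ell$, and Assumption~\ref{a2} is not needed.
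\end{rem}

A design of lower order must distinguish cases. The next result counts them, in the spirit of \cite{Smale}. A set is locally closed if it is the intersection of an open and a closed set. An example is the set on which finitely many continuous functions have prescribed signs.

\begin{thm}\label{thm:branch}
Under Assumptions~\ref{a1} and~\ref{a2}, let $\DD_{n,\ell}$ be a union of $N$ locally closed subsets. If a design of order $q$ has a continuous restriction to each of them, then $Nq\ge\nu r$.
\end{thm}
\begin{proof}
The preimages $Z_1,\dots,Z_N$ of the subsets cover $Z$. Each $Z_i$ is symmetric in $s$ and is closed in a symmetric open set $U_i\subseteq Z$. On $Z_i$, the map \eqref{v} is continuous, odd and nonzero. Extend $v/|v|$ to a bounded continuous map on $U_i$ by the Tietze theorem, and take its odd part. Multiply it by a continuous even function that is positive on $U_i$ and zero elsewhere. This gives a continuous odd map $v_i:Z\to\R^q$ with no zero on $Z_i$. Now apply Lemma~\ref{lem:bu} to $\col(v_1,\dots,v_N)$.
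\end{proof}

For $n=p\ell$, the systems have a continuous canonical form. The obstruction is nevertheless present, even if the designer is given the matrices of the system.

\begin{thm}\label{thm:model}
Let $n=p\ell$, and let a design be allowed to use $(A,B,C)\in\Sigma_{n,\ell}$ in place of $\D$. The least order of a continuous design, and of an LMI design, is still $\nu r$. If $m\ge p$ and $J$ is free, it equals $n-p$.
\end{thm}
\begin{proof}
Take $k=n+1$ and $T_i=n+m\ell$, so that both assumptions hold. Compose a model-based design with the continuous map $\D\mapsto(\hat A,\hat B,\hat C)$. By Lemma~\ref{lem:anc}, this is a design of the same kind on $\DD_{n,\ell}$, so $q\ge\nu r$. Conversely, take the free responses from $e_1,\dots,e_n$ and the forced response used in Lemma~\ref{lem:fam}. These data lie in $\DD_{n,\ell}$ and are continuous in $(A,B,C)$, so Theorem~\ref{thm:up} applies.
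\end{proof}

\begin{rem}
Table~\ref{tab} compares the orders for $\ell=n$. Its third row is \cite{Brasch}, applied to the controllable part of the system. Under the hypotheses of Theorem~\ref{thm:main}, continuity multiplies the Brasch--Pearson order by exactly $\min(m,p)$. For $\ell\ge2$, Theorem~\ref{thm:branch} shows that a design of order $\ell-1$ needs at least $\min(m,p)$ cases.
\end{rem}

\begin{table}[t]
\caption{Controller Orders for Systems of Order $n$}\label{tab}
\centering
\begin{tabular}{|l|l|l|}\hline
Reference&Design&Order\\\hline
\cite{Lin}&fixed filter, $J=0$&$n(m+p)$\\\hline
\cite{Chen2}&random filter, $J=0$&$n(m+1)$\\\hline
\cite{Brasch}&one known system&$n-1$\\\hline
Theorem~\ref{thm:main}&least continuous, $J=0$&$nr$\\\hline
Theorem~\ref{thm:main}&least continuous, $J$ free&$(n-1)r$\\\hline
\end{tabular}
\end{table}

\section{Controllable Systems and Fixed Experiments}\label{sec:min}
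The family in Section~\ref{sec:low} contains systems with stable uncontrollable modes, and several experiments were used to excite those modes. We now show that, for $\ell=n$, these features account for at most a factor of two. Assumptions~\ref{a1} and~\ref{a2} are not used in this section.

Let $\ell=n$, and let $\Sigma$ be the class of controllable and observable systems of order $n$. Fix any $k\ge1$, any lengths $T_i$ and any input sequences. Let $\DD$ be the set of the responses from rest of the systems in $\Sigma$.

For unit vectors $c_1,\dots,c_n\in\R^r$, put $C_0=[c_1\ \cdots\ c_n]$ and
\begin{equation}\label{sym}
A=\operatorname{diag}(1,\dots,n),\quad B=[C_0^T\ \ 0],\quad C=\col(C_0,0).
\end{equation}
This system belongs to $\Sigma$. Its data are continuous in the $c_i$ and do not change when any $c_i$ is replaced by $-c_i$.

\begin{lem}\label{lem:bu2}
Let $r\ge2$, $0\le d<n$ and $q<(n-d)r$. Let a controller of order $q$ depend continuously on $c_1,\dots,c_n$ and be even in each $c_i$. Then there are $c_1,\dots,c_n$, a nonzero $x\in\R^n$ and a nonzero real polynomial $\pi$ of degree at most $n$ such that
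\begin{equation}\label{chain}
C_0A^ix=0\quad(0\le i<d),\qquad \pi(\Acl)\col(x,0)=0 .
\end{equation}
\end{lem}
\begin{proof}
The proof is given in Appendix~\ref{app:bu2}.
\end{proof}

\begin{thm}\label{thm:min}
Let $m,p\ge2$. In the setting of this section, every continuous, LMI or update-robust design has order
\[
q\ge\lceil\nu/2\rceil\min(m,p),
\]
where $\nu=n$ if $J=0$ is required and $\nu=n-1$ otherwise.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:sel}, we may assume that the design is continuous. Suppose that the bound fails, and apply Lemma~\ref{lem:bu2} with $d=n-\lceil\nu/2\rceil$. Put $\tilde x=\col(x,0)$. By \eqref{sym} and \eqref{chain}, $CA^ix=0$ and $B^TA^ix=0$ for $i<d$. Hence
\[
\Acl^i\tilde x=(\Acl^T)^i\tilde x=\col(A^ix,0),\qquad 0\le i\le d .
\]
It follows that
\begin{equation}\label{mom}
\tilde x^T\Acl^i\tilde x=x^TA^ix
\end{equation}
for $i\le2d$, and also for $i=2d+1$ if $J=0$. We have $2d\ge n$ if $\nu=n-1$, and $2d+1\ge n$ if $\nu=n$. So \eqref{mom} holds for all $i\le n$.

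Let $\pi_0$ be the monic polynomial of least degree with $\pi_0(\Acl)\tilde x=0$. Its degree is at most $n$ by \eqref{chain}. Its roots are eigenvalues of the stable matrix $\Acl$, so $\pi_0$ is positive on $[1,\infty)$. Then \eqref{mom} gives
\[
0=\tilde x^T\pi_0(\Acl)\tilde x=\textstyle\sum_{i=1}^n x_i^2\,\pi_0(i)>0,
\]
which is a contradiction.
\end{proof}

\begin{rem}
Suppose that $u^1(0),\dots,u^1(T_1-2)$ is persistently exciting of order $2n$. Then the vectors \eqref{window} of a controllable system span $\R^{n+mn}$ \cite{Willems}. Thus $\DD\subseteq\DD_{n,n}$, and Theorem~\ref{thm:up} gives the order $\nu r$. This answers Problem~\ref{p2} within a factor of two.
\end{rem}

\begin{Example}
Let $m=p=10$ and $n=\ell=20$. Each system can be stabilized with $19$ states, while the controller of \cite{Lin} has $400$. Under Assumption~\ref{a1}, the least order of an LMI design is $190$, or $200$ without feedthrough. For controllable systems and one experiment from rest, an LMI design still needs at least $100$ states.
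\end{Example}

\section{Conclusion and Future Work}\label{sec:con}
Under Assumptions~\ref{a1} and~\ref{a2}, continuous, LMI and update-robust designs for stabilizable and observable systems all have the least order $(\ell-1)\min(m,p)$, or $\ell\min(m,p)$ without feedthrough. The large order of data-driven output feedback controllers is therefore, up to this threshold, a consequence of the design requirements, and no other filter or LMI can remove it.

Three questions are not settled here: 1) the exact order for controllable systems or a single experiment, where Theorem~\ref{thm:min} treats $\ell=n$ and leaves a factor of two; 2) the case of odd $n$ and even $\ell$; and 3) whether the number of cases in Theorem~\ref{thm:branch} can be attained.

\appendices
\section{Proof of Lemma~\ref{lem:sel}}\label{app:sel}
\begin{proof}
\emph{LMI designs.} This is the usual selection argument for convex sets \cite{Michael}. Let $v_0$ solve \eqref{lmi} at $\D_0$. The map
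\[
\D\mapsto v_0-E(\D)^\dagger\big(E(\D)v_0-b(\D)\big)
\]
is continuous because $E$ has constant rank. It satisfies the equality constraint everywhere, and the strict inequality near $\D_0$. Combine these local solutions by a locally finite partition of unity on the metric space $\DD$. The feasible sets are convex, so the result is a continuous solution $v(\D)$.

\emph{Update-robust designs.} We use the idea that robustness to small errors convexifies a feedback \cite{Ledyaev}. Let $\varrho(\D)$ be the supremum of the radii in $(0,1]$ for which the open ball in $\DD$ around $\D$ is safe. Subsets of safe sets are safe, so $\varrho$ is positive and $1$-Lipschitz. Choose a locally finite partition of unity $\{\varphi_a\}$ such that $\varphi_a$ is supported in the ball of radius $\varrho(\D_a)/3$ around some point $\D_a$. Define the continuous map
\[
\bar\K(\D)=\textstyle\sum_a\varphi_a(\D)\K(\D_a).
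\]

Fix $\D$ and a system in $\Sigma$ that generates it. If $\varphi_a(\D)>0$, then $\varrho(\D)\ge\frac23\varrho(\D_a)$, and so $|\D-\D_a|\le\varrho(\D)/2$. These finitely many points $\D_a$ thus lie in one safe ball around $\D$. Let $M_a$ be the closed-loop matrix of the system with $\K(\D_a)$. By safety, $M_{a_t}\cdots M_{a_1}\to0$ for every sequence of these indices.

The convergence is uniform, as in \cite{Daubechies}. Indeed, by K\"onig's lemma, there is a $t_0$ such that every sequence has an initial product of length at most $t_0$ and norm at most $1/2$. Cutting a product of length $t$ into such pieces bounds its norm by $c\,2^{-t/t_0}$ for a constant $c$. The closed-loop matrix is affine in the controller, so for $\bar\K(\D)$ it equals $M=\sum_a\varphi_a(\D)M_a$. The power $M^t$ is a convex combination of products of length $t$. Hence $M^t\to0$, and $\bar\K(\D)$ is valid.
\end{proof}

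\section{Proof of Lemma~\ref{lem:bu}}\label{app:bu}
\begin{proof}
Extend $v$ to $S^{\nu r-1}\times\mathcal F$ by the Tietze theorem, and take the part that is odd in $s$. Let $L$ be the tautological line bundle of $\RP^{\nu r-1}$, and put $\theta=w_1(L)$. For $j\le\bar j$, let $Q_j$ be the bundle over $\mathcal F_j$ with fiber $\Lambda_{j1}^\perp$, regarded as a real bundle.

The map $v$ and the orthogonal projections of $f_s(\mu_{j1})$ onto $\Lambda_{j1}^\perp$ are odd in $s$. Together they form a section of
\[
V=L^{\oplus q}\oplus\textstyle\bigoplus_{j\le\bar j}(L\otimes Q_j)
\]
over $\RP^{\nu r-1}\times\mathcal F$. The conditions defining $Z$ for $j>\bar j$ follow from the others by conjugation. So a zero of this section is a point of $Z$ at which $v$ vanishes. By F1, it suffices to prove that $e(V)\ne0$.

By F2, $e(V)$ is a polynomial in $\theta$ with coefficients in the cohomology of $\mathcal F$, and the coefficient of $\theta^q$ is $\prod_je(Q_j)$. Since $q\le\nu r-1$, F3 reduces the claim to $e(Q_j)\ne0$ for each $j$. Over the projective space of the lines $\Lambda_{j1}$, the projection of $e_1$ onto $\Lambda_{j1}^\perp$ is a section with exactly one zero, and this zero is transversal. Thus $e(Q_j)\ne0$ on that space by F1. The manifold $\mathcal F_j$ is obtained from it by choosing the further lines one at a time, that is, by a tower of bundles of lines. By F4, $e(Q_j)$ remains nonzero on $\mathcal F_j$.
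\end{proof}

\section{Proof of Lemma~\ref{lem:bu2}}\label{app:bu2}
\begin{proof}
Let $L_1,\dots,L_n$ be the tautological line bundles over $(\RP^{r-1})^n$, and put $X=\bigoplus_iL_i$. Let $\mathcal M$ be the bundle of lines of $X$. It has dimension $nr-1$. Its points are the tuples $(c_1,\dots,c_n,x)$ with $|x|=1$, modulo $x\mapsto-x$ and the maps $(c_i,x_i)\mapsto(-c_i,-x_i)$. Regard $\pi$ as a point of $\RP^n$. Let $L$ and $L'$ be the tautological line bundles of $\mathcal M$ and $\RP^n$, and put
\[
\theta=w_1(L),\qquad\tau=w_1(L'),\qquad\theta_i=\theta+w_1(L_i).
\]

Changing the sign of $(c_i,x_i)$ leaves each vector $C_0A^jx$ unchanged. In $\pi(\Acl)\col(x,0)$, it changes only the sign of the $i$th entry. Hence the left sides of \eqref{chain} form a section of
\[
V=L^{\oplus dr}\oplus\big(L\otimes L'\otimes(X\oplus\R^q)\big)
\]
over $\mathcal M\times\RP^n$. By F2,
\[
e(V)=\theta^{dr}(\theta+\tau)^q\textstyle\prod_{i=1}^n(\tau+\theta_i).
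\]
We need two facts about $\mathcal M$.

First, $\theta^{nr-1}\ne0$. Indeed, the map $\mathcal M\to\RP^{nr-1}$ given by $\col(x_1c_1,\dots,x_nc_n)$ pulls the generator back to $\theta$. It is a diffeomorphism over the open set where all $n$ blocks are nonzero, so it has degree one modulo two.

Second, for every $I\subseteq\{1,\dots,n\}$,
\begin{equation}\label{van}
\theta^{(n-|I|)r}\textstyle\prod_{i\in I}\theta_i=0 .
\end{equation}
Indeed, $w_1(L_i)^r=0$, so $\theta^r=\theta^r-w_1(L_i)^r$ is a multiple of $\theta_i$ for each $i$. The left side of \eqref{van} is therefore a multiple of $\prod_{i=1}^n\theta_i=e(L\otimes X)$, which is zero by F4.

Now multiply $e(V)$ by $\theta^{(n-d)r-1-q}$. The product has the top degree $nr-1+n$, so only the terms containing $\tau^n$ survive. It equals
\[
\tau^n\sum_I\binom{q}{|I|}\theta^{nr-1-|I|}\prod_{i\in I}\theta_i .
\]
If $I$ is not empty, then $r\ge2$ gives $nr-1-|I|\ge(n-|I|)r$, and the term vanishes by \eqref{van}. What remains is $\tau^n\theta^{nr-1}\ne0$. Hence $e(V)\ne0$, and F1 gives a solution of \eqref{chain}.
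\end{proof}

\end{document}
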